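\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\Rec}{\mathsf{R}}
\newcommand{\Wait}{\mathsf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Li}{\operatorname{Li}_2}

\begin{document}

\title{On the Optimal Long-Run Reward of Recommending\\ under Decaying and Recovering Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A friend has ignored your last few recommendations. Should you try again, or keep quiet until her trust has come back? And how much can you earn in the long run by deciding well? We answer both questions in the model of D\"utting, Henzinger, and Weber, where $n$ identical products arrive one by one. The purchase probability is multiplied by $l<1$ after a failed recommendation, is multiplied by $g\ge 1$ (up to its initial value $p_0<1$) after a pause, and returns to $p_0$ after a purchase. They showed that the optimal expected reward is bounded for $g=1$ and unbounded for $g>1$.

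We first extend their boundedness theorem to every recovery rate. The optimal reward exceeds $\rho n$, for a rate $\rho$ that we determine exactly, by at most a constant that depends on neither $n$ nor $g$. A strategy that recommends whenever trust is at or above a fixed threshold earns at least $\rho n$. For $g=1$ we have $\rho=0$, and our upper bound is the exact limit of the reward.

We then estimate $\rho$ in closed form, within an absolute constant factor for all parameters, and with relative error tending to zero when $p_0$ is fixed and $l\to1$. In this limit, a recovery rate $\ln g$ that is exponentially small in $1/(1-l)$ can suffice to earn almost as much as if trust never decayed. At such rates, schedules that ignore the outcomes of earlier recommendations earn only an exponentially small fraction of the optimum in the long run.

\vspace{6pt}\noindent{\bf Keywords:} recommendations, trust decay, banner blindness, threshold strategies
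\end{abstract}

\section{Introduction}

Imagine that you earn a commission whenever a friend buys a product on your advice. Each suggestion that she turns down makes her less likely to follow the next one. Her trust returns slowly while you leave her alone, and it returns at once when you suggest something she likes. So after a failure you have two ways to repair the damage. Waiting is safe but earns nothing. Trying again may restore her trust immediately, but it may also make matters worse. Which should you choose, and what is the relationship worth to you?

D\"utting, Henzinger, and Weber~\cite{DHW09} proposed a model of this situation and related it to banner blindness in online advertising. Their main theorem on it says that, without gradual recovery, the expected reward stays bounded however many products there are. With recovery, they showed that recommending at sufficiently long regular intervals gives unbounded reward. This leaves open how large the optimal reward is and which strategy attains it. We settle both questions up to an additive constant.

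\subsection{Related Work}

Our starting point is Section~3 of~\cite{DHW09}. Theorem~10 there is the boundedness result. Theorems~11 and~12 concern the heuristic that recommends every $k$-th product. Let $\psi$ be the number of pauses needed to undo one failure. Then the heuristic makes $p_0/k$ sales per product in the long run if $k>\psi$, and a bounded expected number of sales otherwise. This places the optimal rate between $p_0/(\psi+1)$ and the trivial bound $p_0$, and we know of no later improvement. A conference version appeared as~\cite{DHW12}. We have seen only its abstract, which announces the same bounded and unbounded cases; our comparisons refer to~\cite{DHW09}.

Long-term effects of advertising on users were measured in~\cite{HOT15}. Rewards that wear out and recover have been studied as recharging bandits~\cite{KI18}, rebounding bandits~\cite{LKLM21}, bandits with habituation~\cite{MAK17} or with evolving states~\cite{KPPT23}, and in the scheduling of ads~\cite{DPKA25}. In those models the state is driven by the actions taken. Here it also depends on whether the actions succeed, and Section~\ref{sec:fixed} shows how much this matters. Closer in this respect is~\cite{OB22}, where a user's response to a notification depends on her streak of opened or ignored notifications, and sending thresholds are computed numerically.

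On the technical side, the closest work is that of Dance and Silander~\cite{DS17}. They prove that threshold policies are optimal for observing a Gaussian time series under discounting, and they describe the resulting action sequences by mechanical words~\cite{MH40}. Such words arose earlier in Hajek's work on queues~\cite{H85}, and we use the same description in Section~\ref{sec:rate}. The proof in~\cite{DS17} rests on a verification theorem of Ni\~no-Mora, who has since extended his framework to average rewards~\cite{NM26}. That framework has hypotheses that must be established for each model, and we do not use it. We argue directly with standard tools of dynamic programming (see, e.g.,~\cite{R83}): restarting at a success, exchanging adjacent actions, and bounding a value function by a solution of the Bellman inequalities.

\subsection{Classification of Strategies}

It helps to sort strategies by the information they use.
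\begin{itemize}
\setlength{\itemsep}{0pt}
\item A \emph{fixed schedule} chooses the recommended products in advance. The heuristics of~\cite{DHW09} are of this kind.
\item A \emph{threshold strategy} recommends exactly when the current purchase probability is at least a given number. It reacts to outcomes but ignores the horizon.
\item A \emph{general strategy} may use the entire history and the number of remaining products.
\end{itemize}
The optimal reward always refers to general strategies. We assume that the parameters are known and that the recommender sees whether each recommendation succeeds.

\subsection{Our Contributions and Outline}

Let $M_n$ be the optimal expected reward from $n$ products, with reward $1$ per sale, and let $q=\prod_{i\ge0}(1-p_0l^i)$. Our main result (Theorem~\ref{thm:main}) is that for all $0<p_0,l<1$, $g\ge1$, and $n\ge 0$,
\[
\rho n\;\le\; M_n\;\le\;\rho n+\frac{1}{(1-\theta)q}-1 .
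\]
Here $\theta<p_0$, and the strategy with threshold $\theta$ earns at least $\rho n$. Moreover, $M_n-\rho n$ converges. For $g=1$ we have $\rho=\theta=0$, which gives the boundedness theorem of~\cite{DHW09} with its exact constant. We construct the threshold in Section~\ref{sec:threshold}, prove the bounds in Section~\ref{sec:reward}, and give exact formulas for $\rho$ in Section~\ref{sec:rate}.

The second part concerns the size of $\rho$. We determine it within an absolute constant factor for all parameters (Section~\ref{sec:closed}). In particular, for fixed $p_0$ and $l\to1$,
\[
\frac1\rho=(1+o(1))\left(\frac1{p_0}+\frac{e\,q}{\ln g}\right),
\]
uniformly in $g>1$, where $e$ is Euler's number. Finally, we prove that for $g>1$ no fixed schedule earns more than $p_0\ln g/\ln(g/l)$ per product in the long run. This can be exponentially smaller than $\rho$ (Section~\ref{sec:fixed}).

\section{Recommending Optimally}\label{sec:optimal}

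We use the model ``with reset'' of~\cite{DHW09}. Fix $0<p_0<1$, $0<l<1$, and $g\ge1$. The \emph{trust} $p\in(0,p_0]$ starts at $p_0$. For each product the recommender either recommends ($\Rec$) or waits ($\Wait$). A recommendation succeeds with probability $p$. A success pays $1$ and sets the trust to $p_0$, and a failure sets it to $lp$. Waiting sets it to $G(p)=\min(gp,p_0)$. A reward of $r$ per sale just multiplies all rewards by $r$. We write
\[
a=\ln(1/l),\qquad b=\ln g,\qquad Q(p)=\prod_{i\ge0}(1-pl^i),\qquad q=Q(p_0).
\]
The function $Q$ is positive and decreasing, and $Q(p)=(1-p)Q(lp)$. For $g>1$ we also write
\[
\gamma=a/b,\qquad \psi=\lceil\gamma\rceil,\qquad \beta=b/(a+b).
\]

\begin{definition}
A \emph{plan} is an infinite word over $\{\Rec,\Wait\}$, to be followed until the first success. Given a plan and a starting trust, let $\tau$ be the index of the first product sold, let $S_t=\Pr[\tau>t]$, and let $x_t$ be the trust just before product $t$ if nothing has been sold yet. The \emph{cost} of the plan is $\E\tau=\sum_{t\ge0}S_t$. We put $U_n=\E\min(\tau,n)=\sum_{t=0}^{n-1}S_t$.
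\end{definition}

With a finite horizon it suffices to consider deterministic strategies. Such a strategy follows a plan until its first success, and then faces the original problem with fewer products. Hence $M_0=0$ and
\begin{equation}\label{eq:rec}
M_n=\max_{\text{plans from }p_0}\ \E\big[(1+M_{n-\tau})\mathbf 1_{\tau\le n}\big].
\end{equation}

\subsection{Without Recovery}\label{sec:norecovery}

We first recall the case $g=1$. Every plan from $p_0$ has $S_n\ge q$, so induction in~\eqref{eq:rec} gives $M_n\le 1/q-1$. Recommending forever yields a geometric number of sales with mean $1/q-1$. Thus $M_n\to1/q-1$.

This value is implicit in the recurrence of~\cite{DHW09}, where $q$ is bounded by comparing a sum with an integral. The same comparison, applied to the decreasing function $x\mapsto-\ln(1-p_0e^{-ax})$, gives
\begin{equation}\label{eq:q}
\frac{\Li(p_0)}{a}\le\ln\frac1q\le\frac{\Li(p_0)}{a}+\ln\frac1{1-p_0},
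\qquad\text{where } \Li(x)=\sum_{k\ge1}\frac{x^k}{k^2}.
\end{equation}

\subsection{With Recovery: The Threshold}\label{sec:threshold}

From now on $g>1$ unless stated otherwise. Let $V(p)$ be the infimum of the costs of all plans from trust $p$, and let $T=V(p_0)$. Put
\[
V_\Rec(p)=1+(1-p)V(lp),\qquad V_\Wait(p)=1+V(G(p)).
\]
Splitting off the first letter of a plan shows that $V=\min(V_\Rec,V_\Wait)$.

\begin{lemma}\label{lem:V}
The function $V$ is finite, non-increasing, and continuous on $(0,p_0]$, and $V(p)\to\infty$ as $p\to0$. A plan from $p$ that always takes an action attaining $\min(V_\Rec,V_\Wait)$ has cost $V(p)$, and it satisfies $V(p)=U_n+S_nV(x_{n+1})$ for all $n$.
\end{lemma}

\begin{proof}
Waiting until the trust is $p_0$ and then repeating $\Rec\Wait^{\psi}$ has finite cost. For a fixed plan, each $x_t$ is continuous and non-decreasing in $p$, so each $S_t$ is continuous and non-increasing in $p$. Hence $V$ is non-increasing. Every plan has $S_t\ge1-tg^tp$, so $V(p)\to\infty$ as $p\to0$. For a plan that always takes a minimizing action, iterating $V=\min(V_\Rec,V_\Wait)$ gives the stated identity. In particular $U_n\le V(p)$ for all $n$, so the plan is optimal.

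For continuity, note that $V(p)\le h(p):=T+1+\ln(p_0/p)/b$, since one can wait until the trust is $p_0$. So $V(p)\le U_n+S_nh(x_{n+1})$ for every plan and every $n$, and the right side is continuous in $p$. For a plan that is optimal at $p$, the right side tends to $V(p)$. Indeed, $h(x_{n+1})=O(n)$, and $nS_n\to0$ because $(S_n)$ is monotone and summable. Thus $V$ is an infimum of continuous functions and is upper semicontinuous.

Now let $p^{(k)}\to p$. Pass to a subsequence on which $V(p^{(k)})$ tends to its lower limit and optimal plans for $p^{(k)}$ converge letter by letter. By Fatou's lemma, the limiting plan costs at most $\liminf V(p^{(k)})$ from $p$. So $V$ is also lower semicontinuous.
\end{proof}

Let $D=V_\Wait-V_\Rec$ be the advantage of recommending. For $p\le p_0/g$ define
\[
\varphi(p)=1-(g-1)V(glp).
\]
From such a $p$, the words $\Rec\Wait$ and $\Wait\Rec$ both lead to trust $glp$ if nothing is sold, and the first saves $p\varphi(p)$ over the second. By Lemma~\ref{lem:V}, $\varphi$ is continuous and non-decreasing, and it tends to $-\infty$ as $p\to0$. We show that this one comparison controls the sign of $D$.

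\begin{theorem}\label{thm:threshold}
Let $g>1$. There is a $\theta\in(0,p_0)$ such that $D(p)<0$ for $p<\theta$, $D(\theta)=0$, and $D(p)>0$ for $p>\theta$. Moreover:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] If $\varphi(p_0/g)\ge0$, then $\theta\le p_0/g$ and $\varphi(\theta)=0$.
\item[(ii)] If $\varphi(p_0/g)<0$, then $\theta>p_0/g$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $[p_0/g,p_0]$ we have $D(p)=T-(1-p)V(lp)$, which is continuous and strictly increasing. Since $V_\Wait(p_0)=1+T$, we must have $V_\Rec(p_0)=T$, and so $D(p_0)=1$.

Write $D^+=\max(D,0)$ and $D^-=\max(-D,0)$. For $p\le p_0/g$,
\begin{align*}
V(lp)&=1+V(glp)-D^+(lp),\\
V(gp)&=1+(1-gp)V(glp)-D^-(gp).
\end{align*}
Substituting these into $D(p)=V(gp)-(1-p)V(lp)$ gives
\begin{equation}\label{eq:exchange}
D(p)=p\varphi(p)+(1-p)D^+(lp)-D^-(gp).
\end{equation}
We claim that for $p\le p_0/g$,
\begin{equation}\label{eq:down}
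\varphi(p)\le0\quad\Longrightarrow\quad D(p)\le p\varphi(p).
\end{equation}
By~\eqref{eq:exchange} it suffices to show $D(lp)\le0$. Suppose that $D(lp)>0$. As $\varphi(l^kp)\le0$ for all $k$, equation~\eqref{eq:exchange} shows inductively that $D(l^kp)>0$ for all $k\ge1$. By Lemma~\ref{lem:V}, recommending forever is then optimal from $lp$. But this plan has $S_t\ge Q(lp)>0$ for all $t$, so its cost is infinite. This contradiction proves~\eqref{eq:down}.

In case~(ii), \eqref{eq:down} gives $D<0$ on $(0,p_0/g]$. The theorem then holds with $\theta$ the unique zero of $D$ in $(p_0/g,p_0)$.

In case~(i), \eqref{eq:exchange} and $D(p_0)=1$ give $D(p_0/g)\ge0$. Hence $D>0$ on $(p_0/g,p_0]$. Next, for $p\le p_0/g$,
\[
\varphi(p)\ge0\quad\Longrightarrow\quad D(p)\ge p\varphi(p).
\]
This follows by induction on the least $k$ with $g^kp>p_0/g$. Either $gp>p_0/g$, or $\varphi(gp)\ge0$ and the induction hypothesis applies to $gp$. In both cases $D^-(gp)=0$, and~\eqref{eq:exchange} gives the claim. Together with~\eqref{eq:down}, this shows that $D$ and $\varphi$ have the same sign on $(0,p_0/g]$.

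Let $\theta$ be the smallest zero of $\varphi$. It remains to show that $\varphi(p)>0$ for $\theta<p\le p_0/g$. There is an optimal plan from $gl\theta$ that waits until the trust is at least $\theta$ and then recommends. At that moment the trust is below $g\theta$, and hence below $p_0$. The same plan started from $glp$ makes this recommendation with strictly higher trust, and all others with at least as much trust. So $V(glp)<V(gl\theta)$, which means $\varphi(p)>0$.
\end{proof}

Thus the \emph{threshold plan}, which recommends exactly when $x_t\ge\theta$, minimizes the expected time to the next sale from every starting trust. In both cases of the theorem,
\begin{equation}\label{eq:phi}
(g-1)V(glp)\ge1\qquad\text{for all }p\le\min(\theta,p_0/g).
\end{equation}

\subsection{With Recovery: The Optimal Reward}\label{sec:reward}

A recommender who knows the horizon can do better than one sale per $T$ products, because trust lost near the end never has to be rebuilt. The next lemma limits this gain. It says that abandoning a plan does not pay if it carries a penalty of $KT$.

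\begin{lemma}\label{lem:quit}
Let $g>1$ and $K=1/((1-\theta)q)$. Every plan from $p_0$ satisfies $U_n+KT\,S_n\ge T$ for all $n$.
\end{lemma}

\begin{proof}
Let $B=V(l\theta)$. Taking $p=\theta/g$ in~\eqref{eq:phi} gives $(g-1)B\ge1$. Define $L=V$ on $[l\theta,p_0]$, and extend $L$ recursively to $(0,p_0]$ by
\[
L(lp)=\max\left\{B,\ \frac{L(p)-1}{1-p}\right\}\qquad\text{for }p<\theta .
\]
We show that for all $y\in(0,p_0]$,
\[
\text{(a) } L(y)\le1+(1-y)L(ly),\qquad
\text{(b) } L(y)\le1+L(G(y)),\qquad
\text{(c) } L(y)\le KT.
\]
Iterating (a) and (b) along the plan gives $T=L(p_0)\le U_n+S_nL(x_{n+1})$, and (c) then proves the lemma.

\vspace{4pt}\noindent\emph{Proof of (a).} For $y\ge\theta$ this is $V\le V_\Rec$. For $y<\theta$ it holds by definition.

\vspace{4pt}\noindent\emph{Proof of (b).} For $y\ge l\theta$ this is $V\le V_\Wait$. Otherwise write $y=lp$ with $p<\theta$. By induction along the recursion we may assume (b) at $p$.

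First, $B\le1+L(G(y))$. Indeed, if $G(y)<l\theta$ then $L(G(y))\ge B$, and otherwise $L(G(y))=V(G(y))\ge V(G(l\theta))\ge B-1$. So we may assume $L(y)>B$, in which case
\[
B<L(y)=\frac{L(p)-1}{1-p}\le\frac{L(G(p))}{1-p}.
\]
If $gp>p_0$, then $\theta>p_0/g$, and $D(\theta)=0$ reads $T=(1-\theta)B$. The right side is then $T/(1-p)<B$, which is impossible. So $gp\le p_0$ and $G(y)=glp$. Put $u=L(glp)$. By (a) at $gp$,
\[
L(y)\le\frac{1+(1-gp)u}{1-p}=1+u+\frac{p\,(1-(g-1)u)}{1-p}.
\]
If $glp<l\theta$, then $u\ge B$. Otherwise $u=V(glp)$ and~\eqref{eq:phi} applies. In both cases $(g-1)u\ge1$, and so $L(y)\le1+u$.

\vspace{4pt}\noindent\emph{Proof of (c).} For $p\in[l\theta,\theta)$ and $k\ge0$, the recursion gives
\[
L(l^kp)\le\max\left\{\frac{V(p)}{Q(p)},\frac{B}{Q(lp)}\right\}
\le\max\left\{\frac{V(p)}{Q(p)},\frac{V(l\theta)}{Q(l\theta)}\right\}.
\]
Also $L\le B$ on $[\theta,p_0]$. So it suffices to show that $V(p)/Q(p)\le KT$ for $p\in[l\theta,\theta)$.

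Let $p'=p_0l^m$ be the term of $p_0,p_0l,p_0l^2,\dots$ that lies in $[l\theta,\theta)$. The threshold plan from $p_0$ begins with $m$ recommendations, so $T\ge S_mV(p')=qV(p')/Q(p')$. If $p\ge p'$, then
\[
V(p)\le V(p')\quad\text{and}\quad Q(p)\ge Q(\theta)=(1-\theta)Q(l\theta)\ge(1-\theta)Q(p').
\]
If $p<p'$, then, using $V(\theta)=1+(1-\theta)V(l\theta)$,
\[
Q(p)\ge Q(p')\quad\text{and}\quad V(p)\le V(l\theta)\le\frac{V(\theta)}{1-\theta}\le\frac{V(p')}{1-\theta}.
\]
In both cases $V(p)/Q(p)\le V(p')/((1-\theta)Q(p'))\le KT$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $0<p_0,l<1$ and $g\ge1$. For $g>1$ let $\rho=1/T$ and let $\theta$ be as in Theorem~\ref{thm:threshold}. For $g=1$ let $\rho=\theta=0$. Let $A_n$ be the expected reward of the strategy with threshold $\theta$ on $n$ products. Then, for all $n\ge0$,
\[
\rho n\;\le\;A_n\;\le\;M_n\;\le\;\rho n+\frac1{(1-\theta)q}-1 .
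\]
Moreover, $M_n-\rho n$ converges as $n\to\infty$. For $g=1$ the limit is $1/q-1$.
\end{theorem}

\begin{proof}
The case $g=1$ was treated in Section~\ref{sec:norecovery}, so let $g>1$. Every plan satisfies $\E[(n-\tau)\mathbf 1_{\tau\le n}]=n-U_n$.

We prove $M_n\le\rho n+K-1$ by induction; it is clear for $n=0$. For a plan attaining the maximum in~\eqref{eq:rec}, the induction hypothesis and Lemma~\ref{lem:quit} give
\[
M_n\le K(1-S_n)+\rho(n-U_n)=\rho n+K-\rho\,(U_n+KT\,S_n)\le\rho n+K-1.
\]

Now take the threshold plan from $p_0$, and let $f_t=\Pr[\tau=t]$. Since $V\ge T$, Lemma~\ref{lem:V} gives $U_n\le T(1-S_n)$. Therefore
\begin{equation}\label{eq:low}
\sum_{t=1}^nf_t\,\big(1+\rho(n-t)\big)=1-S_n+\rho(n-U_n)\ge\rho n .
\end{equation}
As $A_n=\sum_{t=1}^nf_t(1+A_{n-t})$, induction yields $A_n\ge\rho n$.

Finally, let $d_n=M_n-\rho n\in[0,K-1]$ and $y_n=d_n-\sum_{t=1}^nf_td_{n-t}$. By~\eqref{eq:rec} and~\eqref{eq:low}, $y_n\ge0$. Solving the recurrence gives $d_n=\sum_{j=0}^ny_ju_{n-j}$, where $u_0=1$ and $u_n=\sum_{t=1}^nf_tu_{n-t}\in[0,1]$. The renewal theorem~\cite{EFP49} says that $u_n\to1/T$ whenever $(f_t)$ is a probability distribution on the positive integers with finite mean $T$ whose support has greatest common divisor $1$. It applies because $f_1=p_0>0$. By Fatou's lemma, $\sum_jy_j\le T(K-1)$. By dominated convergence, $d_n\to\sum_jy_j/T$.
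\end{proof}

Since $\theta<p_0$, the threshold strategy loses less than $1/((1-p_0)q)$ against the best general strategy, for every horizon and every recovery rate. In this sense the boundedness found in~\cite{DHW09} persists under recovery: what stays bounded is the reward in excess of $\rho n$.

\subsection{With Recovery: The Exact Rate}\label{sec:rate}

We next express $T=1/\rho$ without reference to $V$. Let $\{x\}$ denote the fractional part of $x$, and let $c_t=\lfloor(t+1)\beta\rfloor-\lfloor t\beta\rfloor$ be the mechanical word of slope $\beta$. For $0<z<1/g$ define
\[
F(z)=\sum_{n\ge0}\ \prod_{t=1}^n\Big(1-c_t\,z\,l\,(g/l)^{\{t\beta\}}\Big).
\]
This function depends only on $l$ and $g$. Given integers $N_0,N_1,\dots$, we write
\[
\pi_j=p_0\,l^jg^{N_j},\qquad P_j=\prod_{i=0}^{j-1}(1-\pi_i).
\]
Recommendations are numbered from $0$, and $N_j$ will be the total number of waits before recommendation $j$.

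\begin{theorem}\label{thm:rate}
Let $g>1$.
\begin{enumerate}
\item[(i)] Suppose $(g-1)F(p_0/g)\le1$. Then $\theta$ is the unique solution of $(g-1)F(\theta)=1$, and
\[
T=\sum_{j\ge0}(j+1+N_j)\,\pi_jP_j
\qquad\text{with } N_j=\max\left\{0,\left\lceil\frac{ja-\ln(p_0/\theta)}{b}\right\rceil\right\}.
\]
\item[(ii)] Suppose $(g-1)F(p_0/g)>1$. Then the threshold plan from $p_0$ is periodic, and $T=\min_{J\ge1}T_J$, where
\[
T_J=\frac{\sum_{j=0}^{J-1}(j+1+N_j)\,\pi_jP_j+(J+\lceil J\gamma\rceil)P_J}{1-P_J}
\qquad\text{with } N_j=\lfloor j\gamma\rfloor .
\]
\end{enumerate}
Case (i) holds whenever $p_0\ge g^2\ln(g/l)$. In case (i), $g^{-2}\ln(g/l)\le\theta\le g\ln(g/l)$.
\end{theorem}

\begin{proof}
Put $\xi_t=zl(g/l)^{\{t\beta\}}\in[lz,gz)$. Since $(g/l)^\beta=g$, we have $\xi_1=glz$ and
\[
c_t=1\iff\{t\beta\}\ge1-\beta\iff\xi_t\ge z .
\]
Also, $\xi_{t+1}=l\xi_t$ if $c_t=1$, and $\xi_{t+1}=g\xi_t$ otherwise. So $F(z)$ is the expected time of the first success when attempts are made at the times with $c_t=1$, with success probabilities $\xi_t\in[z,gz)$. The expected number of attempts lies between $1/(gz)$ and $1/z$. For $m\ge1$, the $m$-th attempt occurs at time $\lceil m/\beta\rceil-1$. Hence
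\begin{equation}\label{eq:F}
\frac1{\beta gz}-1\le F(z)\le\frac1{\beta z}.
\end{equation}
In particular $F$ is finite, and by its definition it is strictly decreasing.

If $z\le p_0/g$, then all $\xi_t$ are below $p_0$. So $F(z)$ is the cost, from trust $glz$, of the plan with threshold $z$. Thus $F(z)\ge V(glz)$, with equality if $z=\theta$. If $(g-1)F(p_0/g)\le1$, it follows that $\varphi(p_0/g)\ge0$. Conversely, if $\varphi(p_0/g)\ge0$, then Theorem~\ref{thm:threshold} gives $\theta\le p_0/g$ and $1=(g-1)F(\theta)\ge(g-1)F(p_0/g)$. So the two cases here are the two cases of Theorem~\ref{thm:threshold}, and the equation for $\theta$ is proved. The last two assertions follow from~\eqref{eq:F}, because $\ln(g/l)\le(g-1)/\beta\le g\ln(g/l)$.

In case~(i) every wait starts below $p_0/g$, so it multiplies the trust by $g$. The number of waits before recommendation $j$ is therefore the least $N\ge0$ with $p_0l^jg^N\ge\theta$, which is $N_j$. This recommendation concerns product $j+1+N_j$, and it is the first success with probability $\pi_jP_j$. This gives the formula for $T$.

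In case~(ii) we have $\theta>p_0/g$. Until the trust returns to $p_0$, its value after $j$ failures and $N$ waits is $p_0g^{N-j\gamma}$. So after $j\ge1$ failures the plan waits until $N=\lfloor j\gamma\rfloor$, when the trust is $\pi_j=p_0g^{-\{j\gamma\}}$. If $\theta\le\pi_j<p_0$, it recommends again. Otherwise it is back at $p_0$ after $\lceil j\gamma\rceil$ waits in total. The latter happens for some $j$, because $\{j\gamma\}$ vanishes for some $j\ge1$ if $\gamma$ is rational, and is dense in $[0,1]$ if not.

The threshold plan is thus one of the following periodic plans, indexed by $J\ge1$: make recommendations $j=0,\dots,J-1$ at products $j+1+\lfloor j\gamma\rfloor$, and start over after $J+\lceil J\gamma\rceil$ products. Each of these returns to trust $p_0$ after one period. Its cost is therefore $U_{J+\lceil J\gamma\rceil}/(1-P_J)=T_J$. All of them cost at least $T$, and one costs exactly $T$.
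\end{proof}

In case~(i) the threshold does not depend on the initial trust, and the recommender never waits for full recovery. For $g$ close to $1$, she should pause when the purchase probability drops below about $\ln(g/l)$. If $\gamma$ is an integer, then $F(z)=(\gamma+1)/z-1$. Case~(i) then means $p_0\ge(\gamma+1)(g-1)$, and the threshold is $\theta=(\gamma+1)(g-1)/g$.

\vspace{6pt}\emph{Example 1.} The experiments in~\cite{DHW09} use $p_0=0.5$, $l=0.66$, and $g=1.33$. The best of the heuristics there earns $1/6$ per product. The plan with $J=2$ repeats $\Rec\Wait\Rec\Wait\Wait$ and costs $2.5611/0.71945<3.56$. Restarting it after each sale earns more than $0.28$ per product.

\section{The Value of Recovery and of Feedback}

The formulas of Theorem~\ref{thm:rate} are exact, but they do not make the size of $\rho$ apparent. We now estimate it and compare it with what fixed schedules can earn.

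\subsection{With Feedback}\label{sec:closed}

\begin{theorem}\label{thm:closed}
There is an absolute constant $C$ such that the following hold for all $g>1$.
\begin{enumerate}
\item[(i)] If $p_0\le\ln(g/l)$, then
\[
\frac{1+\gamma(1-p_0)}{p_0}\le\frac1\rho\le\frac{1+\lceil\gamma\rceil(1-p_0)}{p_0}.
\]
\item[(ii)] If $p_0\ge\ln(1/l)$, then
\[
\frac1{p_0}+\frac{e\,l\,q}{\ln g}\le\frac1\rho\le\left(1+C\,\frac{\ln(1/l)}{p_0}\right)\left(\frac1{p_0}+\frac{e\,q}{\ln g}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The upper bound is the cost of repeating $\Rec\Wait^\psi$. For the lower bound, let
\[
H(p)=\frac{1+\gamma}{p_0}-\gamma+\frac{\ln(p_0/p)}{b}.
\]
Then $H(p)\le1+H(G(p))$ and $H(lp)=H(p)+\gamma$. For $p=p_0e^{-x}$ with $x\ge0$, the assumption $p_0\le a+b$ gives
\[
pH(lp)=(1+\gamma)\,e^{-x}\Big(1+\frac{p_0x}{a+b}\Big)\le1+\gamma .
\]
This is equivalent to $H(p)\le1+(1-p)H(lp)$. Iterating along the threshold plan gives $H(p_0)\le U_n+S_nH(x_{n+1})$. As $x_{n+1}\ge l\theta$ and $S_n\to0$, we obtain $H(p_0)\le T$.

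\vspace{4pt}(ii) \emph{Lower bound.} Take the threshold plan from $p_0$, and split $T=\sum_{t\ge1}S_{t-1}$ according to the letter at position $t$. The sum of $S_{t-1}x_t$ over the recommendations is $\Pr[\tau<\infty]=1$. So the recommendations contribute at least $1/p_0$ to $T$.

For the waits, consider $\Phi_t=S_tQ(x_{t+1})$, which starts at $\Phi_0=q$ and tends to $0$. A recommendation leaves it unchanged. With $\lambda=p/(1-l)$ we have
\[
-pQ'(p)=\sum_{i\ge0}pl^i\prod_{j\ne i}(1-pl^j)\le\lambda e^{-(\lambda-p)}=\lambda e^{-l\lambda}\le\frac1{el}.
\]
A wait raises the logarithm of the trust by at most $b$. So a wait at position $t$ lowers $\Phi$ by at most $S_{t-1}b/(el)$, and the waits contribute at least $elq/b$ to $T$.

\vspace{4pt}\emph{Upper bound.} Let $\varepsilon=1-l$ and $\Lambda=p_0/\varepsilon$. From $\varepsilon<a\le p_0<1$ we get $\Lambda>1$ and $l>1/e$. Also $a\le\varepsilon/l$. All implied constants below are absolute.

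Let $k$ be the least integer with $z:=p_0l^k\le\varepsilon$, so that $k\ge1$ and $l\varepsilon<z\le\varepsilon$. Consider the plan that recommends $k$ times and then repeats $\Rec\Wait^\psi$. Every recommendation in its periodic part has trust at least $z$. Hence
\begin{equation}\label{eq:burst}
T\le\sum_{j=0}^{k-1}S_j+(2+\gamma)\frac{S_k}{z},
\qquad\text{where } S_j=\prod_{i=0}^{j-1}(1-p_0l^i)\text{ for } j\le k.
\end{equation}
We have $S_k=q/Q(z)$ and $-\ln Q(z)\le z/(\varepsilon(1-z))\le1/l$. So $S_k/z\le qe^{1/l}/(l\varepsilon)$. Using $a\le\varepsilon/l$ and $q\le e^{-\Lambda}$, this gives
\[
\frac{\gamma S_k}{z}\le\frac{e^{1/l}}{l^2}\cdot\frac qb=(1+O(a))\frac{eq}b,
\qquad
\frac{2S_k}z=O\Big(\frac{\Lambda e^{-\Lambda}}{p_0}\Big)=O\Big(\frac1{\Lambda p_0}\Big).
\]
Since $\sum_{j<k}p_0l^jS_j\le1$, the first sum in~\eqref{eq:burst} is at most $1/p_0+\sum_{j<k}(1-l^j)S_j$. In the last sum, the terms with $l^j\ge1/2$ add up to at most
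\[
\sum_{j\ge0}j\varepsilon(1-p_0/2)^j\le\frac{4\varepsilon}{p_0^2}=\frac4{\Lambda p_0}.
\]
Each other term is at most $S_j\le e^{-\Lambda(1-l^j)}\le e^{-\Lambda/2}$. There are at most $k\le1+(\ln\Lambda)/a\le\Lambda/\varepsilon=\Lambda^2/p_0$ of them, so they too add up to $O(1/(\Lambda p_0))$. Altogether,
\[
T\le\big(1+O(1/\Lambda)\big)\frac1{p_0}+\big(1+O(a)\big)\frac{eq}b .
\]
Both $1/\Lambda$ and $a$ are at most $a/p_0$, which finishes the proof.
\end{proof}

The two cases cover all parameters. The bounds in~(i) differ by a factor less than $2$, and they coincide if $\gamma$ is an integer. The bounds in~(ii) differ by a factor at most $e(1+C)$, and their ratio tends to $1$ if $p_0$ is fixed and $l\to1$.

Together with~\eqref{eq:q}, this shows how much recovery is needed. Fix $p_0$ and $c>0$, let $\ln g=e^{-c/a}$, and let $l\to1$. Then
\begin{equation}\label{eq:transition}
\rho\to p_0\quad\text{if } c<\Li(p_0),
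\qquad\qquad
\rho\to0\quad\text{if } c>\Li(p_0).
\end{equation}
The rate $p_0$ is what one would earn if trust never decayed. So the probability $q$, which determines the total reward without recovery, also sets the scale of recovery above which the decay of trust costs almost nothing.

\subsection{Without Feedback}\label{sec:fixed}

Theorem~12 of~\cite{DHW09} shows that an evenly spaced schedule earns a bounded reward if it is too dense. The following theorem applies that idea to arbitrary fixed schedules. The covering step in its proof is the discrete form of Riesz's rising sun lemma.

\begin{theorem}\label{thm:fixed}
Let $g>1$ and $\beta<\alpha\le1$. There is a constant $C'$, depending only on $p_0$, $l$, $g$, and $\alpha$, such that every fixed schedule for $n$ products has expected reward at most $p_0\alpha n+C'$.
\end{theorem}

\begin{proof}
Call product $t$ \emph{heavy} if, for every $s$ with $t\le s\le n$, at least $\alpha(s-t+1)$ of the products $t,\dots,s$ are recommended. Repeatedly take the first uncovered product that is not heavy, and cover it by an interval $[t,s]$ that witnesses this. The intervals are disjoint, and less than a fraction $\alpha$ of each is recommended. So at most $\alpha n$ recommended products are not heavy. They earn at most $p_0\alpha n$ in expectation.

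Let $\mu=1/\alpha-1$. Then $\mu<\gamma$, and so $lg^\mu<1$. Fix a heavy product $t$, and number the recommendations from $t$ onwards by $j=0,1,\dots$. At most $(j+1)\mu$ waits lie between $t$ and recommendation $j$. If recommendations $0,\dots,j-1$ fail, recommendation $j$ therefore has trust at most $p_0\min\{1,g^\mu(lg^\mu)^j\}$. So, whatever happened before $t$, the probability that nothing is sold from $t$ onwards is at least
\[
\delta=\prod_{j\ge0}\Big(1-p_0\min\{1,g^\mu(lg^\mu)^j\}\Big)>0 .
\]
Apply this at the first heavy product, and at the first heavy product after each sale of a heavy product. It follows that at least $m$ heavy products are sold with probability at most $(1-\delta)^m$. Summing over $m\ge1$ proves the theorem with $C'=1/\delta-1$.
\end{proof}

Letting $\alpha$ tend to $\beta$ shows that fixed schedules earn at most $p_0\beta=p_0/(1+\gamma)$ per product in the long run. The best heuristic of~\cite{DHW09} earns $p_0/(1+\psi)$, so no fixed schedule improves on its rate by more than a factor $2$. The gap to the optimum can be far larger. In the first case of~\eqref{eq:transition}, the threshold strategy earns $p_0-o(1)$ per product, while fixed schedules earn at most $p_0e^{-c/a}/a$.

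\section{Discussion and Future Work}

Should you try again after your friend has turned down a recommendation? In the model studied here, and in the long run, you should do so as long as her trust is at or above one fixed level. This rule comes within an additive constant of every other strategy, for every number of products. When trust decays slowly, a sale will almost always repair it before a pause is needed. A recommender who observes outcomes can then save her pauses for the rare long runs of failures, whereas a fixed schedule has to pause regardless. For advertising, this suggests tying pauses to the responses of the individual user.

The additive loss in Theorem~\ref{thm:main} cannot simply be dismissed by letting the threshold depend on the remaining time, because the exactly optimal action need not be monotone in the trust. Take $p_0=l=1/2$ and $g=1.9$, with two products left. Recommending both earns $p(2-p/2)$, and waiting first earns $\min(1.9p,1/2)$. So recommending is better at $p=1/2$ and at $p=1/8$, but waiting is better at $p=1/4$.

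Several questions remain. Is there a formula for the limit of $M_n-\rho n$ when $g>1$? What replaces the threshold when products differ in their rewards and purchase probabilities? And how much is lost if $p_0$, $l$, and $g$ have to be learned from the recommendee's responses?

\end{document}
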